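# How much weaker is the closedness regularity condition? A kinematic formula for convex functions with bounded domains in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closedness condition of Boţ and Wanka can hold when the interior-point regularity conditions fail. We compute how often it does. Finitely many proper, convex and lower semicontinuous functions on Euclidean spaces, whose domains are bounded and have interior points, are rotated independently at random, composed with injective linear mappings and translated to a random position on the boundary of feasibility. We give an exact formula for the probability of the closedness condition there, in terms of the curvature measures of the domains and the dimensions of the subdifferentials. No smoothness or algebraic structure is assumed. We also determine the distribution of the dimension of the set of linear perturbations for which strong Fenchel duality holds, and we apply the results to the strong conical hull intersection property (CHIP). For two functions with bounded domains we give a version, under a measurability assumption, in which only the range of the linear mapping is finite dimensional.

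**Key Words.** regularity condition, Fenchel duality, strong CHIP, curvature measure, contact probability

**AMS subject classification.** 49N15, 52A22, 90C25, 90C46

## 1 Introduction

Boţ and Wanka [5], extending work of Burachik and Jeyakumar [6], derived the subdifferential formula for $f+g\circ A$ from the condition

$$(RC_A):\quad \operatorname{epi}f^*+(A^*\times id_{\mathbb R})(\operatorname{epi}g^*)\ \text{ is weak* closed.}$$

They showed by one example that it can hold when the interior-point conditions fail. By another they showed that their condition $(FRC_A)$ for Fenchel duality is weaker still. Later comparisons, such as [4], also separate regularity conditions by examples. Here we ask for the size of these gaps: *given that the interior-point conditions fail, what is the probability that $(RC_A)$ holds?*

The theorems of Borwein and Moors [3] and of Dinh and Pham [8] on the generic closedness of linear images do not address this question, because the instances concerned form a null set. The closest work treats a single cone. Pataki [14] characterized the nonclosed linear images of the positive semidefinite cone. Jiang and Sturmfels [13] proved that the Zariski closure of these bad instances is a hypersurface, and found its components. For general cones, Amelunxen and Bürgisser [1] estimated the volume of tubes around the ill-posed instances, without distinguishing those for which closedness holds. We know of no earlier computation of the conditional probability.

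We answer the question for any finite number of convex functions on Euclidean spaces, composed with injective linear mappings, provided that their domains are bounded and have interior points. The positions are chosen according to a contact measure of the kind studied by Firey, Schneider and Weil (cf. [11], [15], [17, Section 8.5]). The simplest case concerns two convex bodies $C,D$ touching at random in the plane. The closedness condition then has probability

$$\frac{\alpha(C)\operatorname{per}(D)+\alpha(D)\operatorname{per}(C)}{2\pi\,(\operatorname{per}(C)+\operatorname{per}(D))},\tag{1}$$

where per is the perimeter and $\alpha$ is the sum of the exterior angles at the corners. In the general model we also show that, almost surely, the condition holds only when $d+1$ linear inequalities valid on the domains already determine the feasible point, $d$ being the number of variables. Nevertheless, its probability can be one for strictly convex bodies.

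Section 2 introduces the model. Section 3 determines the distribution of the point at which the domains touch. Section 4 contains the main theorem and its applications, and Section 5 treats a locally convex primal space. Section 6 summarizes the results and their scope.

## 2 Notation and preliminary results

We use the notation of [5] for domains, epigraphs, conjugates, subdifferentials, indicator functions $\delta_C$ and normal cones $N_C$. Euclidean spaces are identified with their duals. The unit ball of $\mathbb R^n$ is $B^n$, and $\mathcal H^j$ is the $j$-dimensional Hausdorff measure. A *convex body* is a compact convex set with interior points. By $\Gamma(n)$ we denote the class of proper, convex and lower semicontinuous functions on $\mathbb R^n$ whose domain is bounded and has interior points.

**Theorem 2.1** (see Theorem 3.1 in [5]) *Let $A:X\to Y$ be a continuous linear mapping between nontrivial locally convex spaces. Let $f,g$ be proper, convex and lower semicontinuous, with $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. Then $(RC_A)$ holds if and only if*

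$$(f+g\circ A)^*(x^*)=\min_{y^*\in Y^*}\{f^*(x^*-A^*y^*)+g^*(y^*)\}\quad\text{for all }x^*\in X^*.$$

We need the following properties of the curvature measures $\Phi_0(M,\cdot),\dots,\Phi_n(M,\cdot)$ of a convex body $M\subseteq\mathbb R^n$ (cf. [16, Chapter 4]).

- They are finite Borel measures which depend weakly continuously on $M$. Their restrictions to an open set $U$ depend only on $M\cap U$.
- Their total masses are the intrinsic volumes $V_j(M)$. These are positive, monotone under inclusion and homogeneous of degree $j$.
- $\Phi_n(M,\cdot)$ is Lebesgue measure on $M$. The others are concentrated on $\operatorname{bd}M$, where $\Phi_{n-1}(M,\cdot)=\frac12\mathcal H^{n-1}$.
- If $M$ is a polytope, then

$$\Phi_j(M,\beta)=\sum_{Q}\gamma(Q,M)\,\mathcal H^j(Q\cap\beta).\tag{2}$$

In (2), $Q$ runs through the $j$-faces of $M$, and the exterior angle $\gamma(Q,M)$ is the standard Gaussian measure of the normal cone of $Q$ in its linear hull.

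The first part of the next lemma goes back to Anderson and Klee [2].

**Lemma 2.2** *For $\varphi\in\Gamma(n)$ and $0\le l\le n$, the set*

$$S_l=\{y:\partial\varphi(y)\neq\emptyset,\ \dim\partial\varphi(y)\ge l\}$$

*is $\sigma$-compact and has $\sigma$-finite $\mathcal H^{n-l}$-measure. For every convex body $M$ one has $\dim\partial\varphi(y)\le n-j$ for $\Phi_j(M,\cdot)$-almost all $y\in S_0$.*

**Proof.** The graph of $\partial\varphi$ is closed. Hence the points having $l+1$ affinely independent subgradients form a projection of a $\sigma$-compact set.

Fix a countable dense family of affine subspaces of dimension $n-l$. If $y\in S_l$, the convex set $y+\partial\varphi(y)$ meets one of them. The nonexpansive mapping $(id+\partial\varphi)^{-1}$ sends a common point to $y$. Thus $S_l$ is covered by countably many Lipschitz images of $\mathbb R^{n-l}$.

The last assertion is trivial for $j=0$. Let $j\ge1$. For an open ball $U$ of radius $r$ meeting $M$,

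$$\Phi_j(M,U)\le V_j(M\cap\operatorname{cl}U)\le V_j(B^n)r^j.$$

So $\Phi_j(M,\cdot)$ vanishes on $\mathcal H^j$-null sets, and $S_{n-j+1}$ is such a set. □

**Definition 2.1** *For $\varphi\in\Gamma(n)$, $M=\operatorname{cl}\operatorname{dom}\varphi$ and $0\le j\le n$, let*

$$V_j(\varphi;t)=\int_{\{y:\,\partial\varphi(y)\ne\emptyset\}}t^{\,n-j-\dim\partial\varphi(y)}\,\Phi_j(M,dy).$$

*By Lemma 2.2 this is a polynomial in $t$. Its constant term*

$$V_j^\sharp(\varphi)=\Phi_j\big(M,\{y:\partial\varphi(y)\neq\emptyset,\ \dim\partial\varphi(y)=n-j\}\big)$$

*is called the $j$-th sharp volume of $\varphi$. For a convex body we write $V_j^\sharp(M)=V_j^\sharp(\delta_M)$.*

**Remark 1.** For a polytope, $V_j^\sharp=V_j$ for all $j$. For an arbitrary body this holds for $j=n-1$ and $j=n$. For a smooth body $V_j^\sharp=0$ when $j\le n-2$. The restriction of $\Phi_j$ to singular points was studied by Hug [12] and by Colesanti and Hug [7], who represent it as an integral of exterior angles with respect to $\mathcal H^j$. We shall not need that representation.

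We now describe the model. **Throughout Sections 2–4** we assume that $d\ge2$, that $g_i\in\Gamma(n_i)$ and $A_i:\mathbb R^d\to\mathbb R^{n_i}$ is linear and injective for $i=1,\dots,m$, and that

$$q:=n_1+\dots+n_m-d-1\ge0.$$

Put

$$Y=\prod_i\mathbb R^{n_i},\quad A=(A_1,\dots,A_m),\quad g(y)=\sum_i g_i(y_i),\quad K_i=\operatorname{cl}\operatorname{dom}g_i,\quad K=\prod_iK_i.$$

The space $L=\ker A^*$ has dimension $q+1$. Let $P$ be the orthogonal projection onto $L$, and let $\nu$ be the Haar probability measure on $G=\prod_iO(n_i)$.

For $(\rho,z)\in G\times L$ let $g_{\rho,z}(w)=g(\rho^{-1}(w+z))$, and consider

$$(P_{\rho,z})\qquad\inf_{x\in\mathbb R^d}g_{\rho,z}(Ax)=\inf_{x\in\mathbb R^d}\sum_{i=1}^m g_i\big(\rho_i^{-1}(A_ix+z_i)\big).$$

Translations in the range of $A$ are omitted, since they only shift $x$. The regularity condition for this problem is

$$(RC):\quad (P_{\rho,z})\text{ is feasible and }(A^*\times id_{\mathbb R})(\operatorname{epi}g_{\rho,z}^*)\text{ is closed.}$$

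For $m=2$ and $A_1=id$ this is $(RC_{A_2})$ for the two moved functions. For indicator functions and $A_i=id$ it is the sufficient condition for the strong CHIP in [5, Corollary 3.4].

For a feasible instance, let $E(\rho,z)$ be the set of those $x^*$ for which

$$(g_{\rho,z}\circ A)^*(x^*)=\min\{g_{\rho,z}^*(y^*):A^*y^*=x^*\}.$$

These are the linear perturbations for which strong duality holds. For an infeasible instance put $E(\rho,z)=\emptyset$. By Theorem 2.1 with $f=0$,

$$(RC)\iff E(\rho,z)=\mathbb R^d.\tag{3}$$

The problem is infeasible if $z\notin P\rho K$. It has a Slater point exactly when $z\in P\rho(\operatorname{int}K)$, which is the interior of $P\rho K$ in $L$. Since the domains have interior points, the generalized interior-point conditions compared in [5] reduce to Slater's condition. This leads to the following definition.

**Definition 2.2** *The set of critical instances is $\Sigma=\{(\rho,z):z\in\operatorname{bd}(P\rho K)\}$, the boundary being taken in $L$. Its contact measure is the completion of*

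$$\mu(S)=\int_G\mathcal H^q(\{z:(\rho,z)\in S\})\,\nu(d\rho),\qquad S\subseteq\Sigma\text{ Borel}.$$

*We write $\operatorname{Prob}=\mu/\mu(\Sigma)$.*

The integral is well defined because surface measure depends weakly continuously on the body. If the domains are closed, every critical instance is feasible.

For a subspace $U\subseteq Y$ of dimension $d+1$, let $J(U)$ be the $q$-dimensional Jacobian of $P$ on $U^\perp$. The pairs $(U^\perp,L)$ and $(U,L^\perp)$ have the same nonzero principal angles. Hence, with $\Pi_U$ the orthogonal projection onto $U$,

$$J(U)=\big(\det(A^*\Pi_UA)/\det(A^*A)\big)^{1/2}.$$

Let $\Lambda$ be the set of integer vectors $k$ with $0\le k_i\le n_i$ and $\sum_ik_i=d+1$. For $k\in\Lambda$ choose subspaces $W_i\subseteq\mathbb R^{n_i}$ of dimension $k_i$, put $W=\prod_iW_i$ and define

$$c_k=2\int_GJ(\rho W)\,\nu(d\rho).\tag{4}$$

This number depends only on $k$ and $A$.

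**Lemma 2.3** *Let $k$ and $W$ be as above. Let $C_i\subseteq W_i$ be pointed closed convex cones, with Gaussian measures $\gamma_i$ in $W_i$, and let $C=\prod_iC_i$. Then:*

*(i) $c_k>0$;*

*(ii) for almost every $\rho$, if $L\cap\rho C\ne\{0\}$, then $L$ meets $\rho(\operatorname{int}_WC)$;*

*(iii) $\displaystyle\int_{\{\rho:\,L\cap\rho C\neq\{0\}\}}J(\rho W)\,\nu(d\rho)=c_k\prod_i\gamma_i$.*

**Proof.** The spaces $\rho_iW_i$ are distributed as the linear hulls of independent standard Gaussian vectors $\xi_{i1},\dots,\xi_{ik_i}$. Each $A_i^*$ is onto. Hence, almost surely, any $d$ of the $d+1$ vectors $A_i^*\xi_{ia}$ are linearly independent. They satisfy one linear relation up to scaling, and all its coefficients are nonzero.

Thus $L\cap\rho W$ is almost surely a line $\mathbb Rv$, with $v_i\ne0$ whenever $k_i\ge1$. Counting dimensions gives $L+\rho W=Y$. So $P$ is injective on $(\rho W)^\perp$, which proves (i).

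Now replace $\rho$ by $\rho\tau$, where $\tau$ is independent of $\rho$, is uniformly distributed in $\prod_iO(W_i)$ and fixes $W^\perp$. This changes neither the distribution of $\rho$ nor the space $\rho W$. Put $u=\rho^{-1}v$. Then $L\cap\rho\tau C\ne\{0\}$ means that $\tau^{-1}u\in C\cup(-C)$.

Given $\rho$, the components $\tau_i^{-1}u_i$ with $k_i\ge1$ are independent and uniformly distributed on spheres of positive radius. Therefore $\tau^{-1}u$ almost surely avoids the boundaries of $\pm C$ in $W$, and it lies in each of these cones with probability $\prod_i\gamma_i$. The two events are disjoint because $C$ is pointed. This proves (ii) and (iii). □

## 3 The contact point of a critical instance

For $(\rho,z)\in\Sigma$ let $F(\rho,z)=\{y\in K:P\rho y=z\}$. If this nonempty compact convex set is a singleton, we call its element $y(\rho,z)$ the *contact point*. Since $F$ is upper semicontinuous, the contact point is defined on a Borel set and is continuous there. By the existence of supporting hyperplanes, for $y\in K$,

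$$(\rho,P\rho y)\in\Sigma\iff L\cap\rho N_K(y)\ne\{0\}.\tag{5}$$

If $\partial g(y)\ne\emptyset$, let $W(y)=\prod_iW_i(y_i)$ be the linear space parallel to the affine hull of $\partial g(y)=\prod_i\partial g_i(y_i)$, and put

$$s(y)=\dim W(y)=\sum_i\dim\partial g_i(y_i).$$

From $\partial g(y)+N_K(y)=\partial g(y)$ we get $N_K(y)\subseteq W(y)$. The cone $N_K(y)$ is pointed, since $K$ has interior points.

**Proposition 3.1** *For $\mu$-almost every $(\rho,z)\in\Sigma$ the following hold.*

*(i) $F(\rho,z)$ consists of one point $y$.*

*(ii) If $\partial g(y)\ne\emptyset$, then $s(y)\le d+1$ and $L\cap\rho W(y)$ is a line.*

*(iii) If $\partial g(y)\neq\emptyset$ and $s(y)=d+1$, then $L$ meets $\rho(\operatorname{int}_{W(y)}N_K(y))$.*

**Proof.** The exceptional sets of pairs $(\rho,y)$ to which we apply Fubini's theorem are Boolean combinations of projections of $\sigma$-compact sets, hence Borel.

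Put $\Delta=\dim G+q$. The measure $\nu$ is a multiple of $\mathcal H^{\dim G}$. By Eilenberg's inequality [10, 2.10.25], almost all sections of an $\mathcal H^\Delta$-null subset of $G\times L$ are $\mathcal H^q$-null. Hence every $\mathcal H^\Delta$-null subset of $\Sigma$ is $\mu$-null. We shall describe all pairs satisfying (5) by $\Delta$ parameters.

Choose $R$ such that each $K_i$ lies in the interior of $RB^{n_i}$. For $\theta\in S^{n_i-1}$ let $a_i(\theta)$ be the point of $K_i$ nearest to $R\theta$, and put

$$b_i(\theta)=\frac{R\theta-a_i(\theta)}{|R\theta-a_i(\theta)|}.$$

The mapping $(a_i,b_i)$ is Lipschitz. Its range consists of all pairs formed by a boundary point of $K_i$ and an outer unit normal there.

For a unit vector $\theta\ne e_1$ let $T(\theta)$ be the reflection interchanging $\theta$ and $e_1$, and let $T(e_1)=id$. We identify $O(n_i-1)$ with the stabilizer of $e_1$.

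For $\emptyset\ne I\subseteq\{1,\dots,m\}$ let $L_I=\{v\in L:v_i=0\text{ for }i\notin I\}$. This space has dimension $\sum_{i\in I}n_i-d$. Let $U_I$ be the set of its unit vectors with $v_i\neq0$ for all $i\in I$. We consider only those $I$ for which $U_I\ne\emptyset$. Then $U_I$ is open and has full measure in the unit sphere of $L_I$. The parameters belonging to $I$ are

$$v\in U_I,\qquad(\theta_i,\sigma_i)\in S^{n_i-1}\times O(n_i-1)\ \ (i\in I),\qquad(y_i,\rho_i)\in K_i\times O(n_i)\ \ (i\notin I).$$

Since $\dim O(n)=n-1+\dim O(n-1)$, they range over a Borel subset of a manifold of dimension $\Delta$. We complete them to a pair $(\rho,y)$ by

$$y_i=a_i(\theta_i),\qquad\rho_i=T(v_i/|v_i|)\,\sigma_i\,T(b_i(\theta_i))\qquad(i\in I).$$

Here $\rho_i$ runs through all orthogonal mappings that send $b_i(\theta_i)$ to $v_i/|v_i|$. Consequently, as $I$ varies, we obtain exactly the pairs satisfying (5).

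The mapping $\pi$ that sends the parameters to $(\rho,P\rho y)$ is Lipschitz on each of countably many Borel sets of finite measure covering its domain. Thus it maps null sets to $\mathcal H^\Delta$-null sets. By the area formula, $\mathcal H^\Delta$-almost every point has only countably many preimages (cf. [10, 2.10.11]).

(i) It follows that $F(\rho,z)$ is countable for $\mu$-almost every instance. Being convex and nonempty, it is then a singleton.

(ii) By Lemma 2.2 applied to $g$, the set $\{y:s(y)\ge d+2\}$ is $\mathcal H^q$-null. So is its image under $P\rho$, for every $\rho$. This proves the inequality.

It remains to show that the parameters with $s(y)\le d+1$ and $\dim(L\cap\rho W(y))\ge2$ form a null set. For $i\notin I$, almost every $y_i\in K_i$ is a point of differentiability of $g_i$, so that $W_i(y_i)=\{0\}$. Fix such points and all the $\theta_i$. This fixes $y$. Assume that $\partial g(y)\ne\emptyset$ and $s(y)\le d+1$.

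Choose $v$ by normalizing a standard Gaussian vector $\zeta\in L_I$, and choose the $\sigma_i$ independently and uniformly. For $i\in I$ we have $b_i(\theta_i)\in W_i(y_i)$. Therefore, given $\zeta$, the spaces $\rho_iW_i(y_i)$ are distributed as

$$\operatorname{lin}\{\zeta_i,\xi_{i2},\dots,\xi_{is_i}\},\qquad s_i=\dim W_i(y_i),$$

with independent standard Gaussian vectors $\xi_{ia}$.

Fix $j\in I$. Since $A_j^*$ is onto, the projection of $L_I$ to $\prod_{i\in I\setminus\{j\}}\mathbb R^{n_i}$ is onto. Hence the vectors

$$A_i^*\zeta_i\quad(i\in I\setminus\{j\}),\qquad A_i^*\xi_{ia}\quad(i\in I,\ 2\le a\le s_i)$$

have a joint density. There are $s(y)-1\le d$ of them, so they are almost surely linearly independent. The kernel of $A^*$ on $\rho W(y)$ then has dimension at most one, and it contains $v$.

(iii) By Lemma 2.2, the set $Z=\{y:s(y)=d+1\}$ has $\sigma$-finite $\mathcal H^q$-measure. Call $(\rho,y)\in G\times Z$ exceptional if it satisfies (5) but violates the conclusion of (iii). For each fixed $y$, the exceptional $\rho$ form a null set by Lemma 2.3(ii). By Fubini's theorem, for almost every $\rho$ the exceptional $y$ form an $\mathcal H^q$-null set. Its image under $P\rho$ is also null. □

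**Proposition 3.2** *The image of $\mu$ under the contact point mapping is*

$$\sum_{k\in\Lambda}c_k\,\Phi_{n_1-k_1}(K_1,\cdot)\otimes\dots\otimes\Phi_{n_m-k_m}(K_m,\cdot).\tag{6}$$

**Proof.** The assertion involves only the bodies $K_i$. Let $\psi$ be a continuous function on $Y$.

Suppose first that the $K_i$ are polytopes. If a contact point lies in the relative interior of a face $Q$ of $K$, then $P\rho$ is injective on $Q$ by uniqueness, and it maps $Q$ into $\operatorname{bd}(P\rho K)$ by (5). Hence $\dim Q\le q$. Faces of smaller dimension have $\mathcal H^q$-null images, so only the $q$-faces contribute to $\int\psi(y(\rho,z))\,d\mu$.

Such a face is a product $Q=\prod_iQ_i$ of faces whose codimensions form a vector $k\in\Lambda$. Let $C$ be its normal cone and $W=\operatorname{lin}C$. By (5), Proposition 3.1(i) and Lemma 2.3(iii), its contribution is

$$\int_{\{\rho:\,L\cap\rho C\ne\{0\}\}}J(\rho W)\,\nu(d\rho)\int_Q\psi\,d\mathcal H^q=c_k\prod_i\gamma(Q_i,K_i)\int_Q\psi\,d\mathcal H^q.$$

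Summing over $Q$ and using (2) gives (6).

In general, choose full-dimensional polytopes $K_i^r\to K_i$ and put $K^r=\prod_iK_i^r$. For almost every $\rho$, the contact points for $K$ and for all $K^r$ exist almost everywhere on the respective boundaries. Let $\lambda_\rho$ and $\lambda_\rho^r$ be the images of surface measure under these contact point mappings. Their supports and total masses are bounded uniformly in $r$ and $\rho$.

Any weak cluster point $\lambda$ of $(\lambda_\rho^r)_r$ is concentrated on $K$. By weak continuity of surface measure, its image under $P\rho$ is the surface measure of $P\rho K$. Almost all fibres $F(\rho,z)$ are singletons, so this forces $\lambda=\lambda_\rho$. Hence $\int\psi\,d\lambda_\rho^r\to\int\psi\,d\lambda_\rho$. Dominated convergence in $\rho$ and weak continuity of the curvature measures finish the proof. □

**Remark 2.** For one body touched by an affine subspace, and for two bodies in the same space, Proposition 3.1(i) and Proposition 3.2 are classical (cf. [15], [16, Section 2.3], [17, Section 8.5]). Parts (ii) and (iii) of Proposition 3.1 provide the link with regularity conditions. Lipschitz parametrizations were used by Drusvyatskiy and Lewis [9] to prove nondegeneracy under generic linear perturbations.

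## 4 The probability of the regularity condition and some applications

We can now prove the main result.

**Theorem 4.1** *Let $d\ge2$, let $g_i\in\Gamma(n_i)$ and let $A_i:\mathbb R^d\to\mathbb R^{n_i}$ be linear and injective for $i=1,\dots,m$, with $\sum_in_i>d$.*

*(i) Almost every feasible critical instance has a contact point $y$ and exactly one feasible point $\bar x$, and satisfies $E(\rho,z)=A^*\rho\,\partial g(y)$. If $\partial g(y)=\emptyset$, then $(RC)$ fails. Otherwise $\dim E(\rho,z)=s(y)-1$, and the following statements are equivalent:*

- *(a) $(RC)$ holds;*
- *(b) $\partial(g_{\rho,z}\circ A)(\bar x)=A^*\partial g_{\rho,z}(A\bar x)$;*
- *(c) $\sum_i\dim\partial g_i(y_i)=d+1$;*
- *(d) there are polyhedra $Q_i\supseteq K_i$, given by $d+1$ linear inequalities altogether, such that $\bar x$ is the only point with $\rho_i^{-1}(A_ix+z_i)\in Q_i$ for all $i$;*
- *(e) $A^*\rho N_K(y)=\mathbb R^d$.*

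*(ii) As polynomials in $t$,*

$$\int_{\{E\ne\emptyset\}}t^{\,d-\dim E(\rho,z)}\,d\mu=\sum_{k\in\Lambda}c_k\prod_{i=1}^mV_{n_i-k_i}(g_i;t).\tag{7}$$

*(iii) With the positive constants (4),*

$$\operatorname{Prob}(RC)=\frac{\displaystyle\sum_{k\in\Lambda}c_k\prod_{i=1}^mV^\sharp_{n_i-k_i}(g_i)}{\displaystyle\sum_{k\in\Lambda}c_k\prod_{i=1}^mV_{n_i-k_i}(K_i)}.\tag{8}$$

**Proof.** (i) Take a feasible instance with the properties listed in Proposition 3.1. The mapping $x\mapsto\rho^{-1}(Ax+z)$ is injective and sends feasible points into $F(\rho,z)=\{y\}$. So there is exactly one feasible point $\bar x$, and

$$g_{\rho,z}\circ A=g(y)+\delta_{\{\bar x\}}.$$

If $A^*y^*=x^*$, the equality $g^*_{\rho,z}(y^*)=(g_{\rho,z}\circ A)^*(x^*)$ therefore reads

$$g^*_{\rho,z}(y^*)+g_{\rho,z}(A\bar x)=\langle y^*,A\bar x\rangle.$$

This means that $y^*\in\partial g_{\rho,z}(A\bar x)=\rho\,\partial g(y)$. Hence $E=A^*\rho\,\partial g(y)$. The left-hand side of (b) is $\mathbb R^d$. By (3), both (a) and (b) are thus equivalent to $E=\mathbb R^d$.

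Assume now that $\partial g(y)\ne\emptyset$. By Proposition 3.1(ii),

$$\dim E=\dim A^*\rho W(y)=s(y)-1.$$

In particular, (a) implies (c).

"(c) ⇒ (d)" By Proposition 3.1(iii) there is $u\in\operatorname{int}_{W(y)}N_K(y)$ with $A^*\rho u=0$. If $W_i(y_i)\ne\{0\}$, then $u_i$ is a nonzero interior point of $N_{K_i}(y_i)$ in $W_i(y_i)$. It is therefore the sum of a basis $(u_{ia})_a$ of $W_i(y_i)$ contained in this cone. Put

$$Q_i=\{w:\langle u_{ia},w-y_i\rangle\le0\text{ for all }a\},$$

and let $Q_i=\mathbb R^{n_i}$ if $W_i(y_i)=\{0\}$. The resulting constraints on $x$ are

$$\langle A_i^*\rho_iu_{ia},x-\bar x\rangle\le0.$$

The $d+1$ vectors $A_i^*\rho_iu_{ia}$ have sum zero, so every solution satisfies all constraints with equality. They span $A^*\rho W(y)=\mathbb R^d$, so $\bar x$ is the only solution.

"(d) ⇒ (e)" The constraints active at $\bar x$ already have $\bar x$ as their only solution. By Farkas' lemma their gradients generate $\mathbb R^d$ as a convex cone. Each of these gradients belongs to $A^*\rho N_K(y)$.

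"(e) ⇒ (a)" Since $\partial g(y)=\partial g(y)+N_K(y)$ is nonempty, (e) gives $E=\mathbb R^d$.

(ii) Almost everywhere, $E\neq\emptyset$ is equivalent to $\partial g(y)\ne\emptyset$. In this case, for every $k\in\Lambda$,

$$d-\dim E=d+1-s(y)=\sum_i\big(k_i-\dim\partial g_i(y_i)\big).$$

The integrand thus factorizes with respect to each product measure in (6). This gives (7).

(iii) By (i), the constant term on the left of (7) is the measure of the set where $(RC)$ holds. The constant term on the right is the numerator of (8). The denominator is $\mu(\Sigma)$, by Proposition 3.2. □

**Remark 3.** Let $m=2$ and $A_1=id$, and denote the two moved functions by $f$ and $h$. The condition $(FRC_{A_2})$ of [5] requires that $f^*\square A_2^*h^*$ be lower semicontinuous and that the dual optimum be attained. Here this convolution is finite, hence continuous. So $x^*\in E$ says exactly that the instance is feasible and $(FRC_{A_2})$ holds for $f-x^*$ and $h$.

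Formula (7) therefore measures the second gap mentioned in the introduction. When $(RC)$ fails, $E$ is almost surely contained in a hyperplane. By Fubini's theorem, the two conditions have the same probability for Lebesgue almost every $x^*$.

In two basic cases the constants $c_k$ can be eliminated. On $\mathbb R^n$ we write $v_j=V_j/V_j(B^n)$ and $v_j^\sharp=V_j^\sharp/V_j(B^n)$.

**Corollary 4.2** *(i) For one function $g\in\Gamma(n)$ and an injective linear mapping $A:\mathbb R^d\to\mathbb R^n$, $2\le d<n$,*

$$\operatorname{Prob}(RC)=V^\sharp_{n-d-1}(g)\big/V_{n-d-1}(K).$$

*(ii) For $g_1,g_2\in\Gamma(n)$, $n\ge2$, and $A_1=A_2=id$,*

$$\operatorname{Prob}(RC)=\frac{\sum_{j=0}^{n-1}\binom{n-1}{j}v_j^\sharp(g_1)\,v_{n-1-j}^\sharp(g_2)}{\sum_{j=0}^{n-1}\binom{n-1}{j}v_j(K_1)\,v_{n-1-j}(K_2)}.\tag{9}$$

**Proof.** In (i) the set $\Lambda$ has one element. In (ii) its elements are $(n-j,j+1)$ for $0\le j\le n-1$, and $P\rho K$ is isometric to $(\rho_1K_1-\rho_2K_2)/\sqrt2$. For balls of radii $r_1,r_2$, the number $\mu(\Sigma)$ is therefore a constant multiple of $(r_1+r_2)^{n-1}$. Comparing coefficients with the denominator of (8) shows that $c_{(n-j,j+1)}V_j(B^n)V_{n-1-j}(B^n)$ is proportional to $\binom{n-1}{j}$. □

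**Example 1.** In the plane, $v_0=1$, $v_0^\sharp=\alpha/2\pi$ and $v_1^\sharp=v_1=\operatorname{per}/2\pi$. So (9) becomes (1). For two half-discs the probability is $1/2$.

A circular cylinder in $\mathbb R^3$ of radius $r$ and height $h$ has

$$V_0^\sharp=0,\qquad V_1=\pi r+h,\qquad V_1^\sharp=\pi r,\qquad V_2=\pi r(r+h).$$

For two such cylinders the probability is

$$\frac{\pi^2r^2}{(\pi r+h)^2+8r(r+h)}.$$

**Example 2.** Let $K$ be the set of positive semidefinite matrices of a given order and of trace one, regarded as a body in its affine hull. Its normal cone at a matrix of corank $r$ has dimension $r(r+1)/2$. In the situation of Corollary 4.2(i) with $g=\delta_K$, almost surely $(RC)$ holds if and only if the contact matrix satisfies $r(r+1)/2=d+1$. In particular, the probability is zero unless $d+1$ is a triangular number. This agrees with the exclusion of the Chow form from the bad hypersurface in [13, Theorem 2].

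We turn to the strong CHIP, which requires that the normal cone of an intersection be the sum of the normal cones at each of its points. For convex bodies $C_1,\dots,C_m\subseteq\mathbb R^n$ take $g_i=\delta_{C_i}$ and $A_i=id$. Let $p(C_1,\dots,C_m)$ be the probability that the moved bodies have the strong CHIP. By the equivalence of (a) and (b), it is given by (8).

**Corollary 4.3** *Let $m,n\ge2$ and let $C,C_1,\dots,C_m\subseteq\mathbb R^n$ be convex bodies.*

*(i) $p(C_1,\dots,C_m)=1$ if and only if $V_j^\sharp(C_i)=V_j(C_i)$ for all $i$ and $j$.*

*(ii) If all $C_i$ are smooth, then $p=0$ for $m\le n$, and $0<p<1$ for $m\ge n+1$.*

*(iii) For $m$ copies of $C$, one has $p(C,\dots,C)=1-O(1/m)$ as $m\to\infty$.*

**Proof.** All terms in the denominator of (8) are positive and dominate the corresponding terms in the numerator. For each $i$, every value $k_i\in\{1,\dots,n\}$ occurs in $\Lambda$. Since $V_n^\sharp=V_n$, this proves (i).

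By Remark 1, the terms with $k\in\{0,1\}^m$ are the same in the numerator and the denominator. For smooth bodies all other terms of the numerator vanish. This proves (ii).

For (iii), note that $m^{n/2}c_k$ depends only on $n$ and on the nonzero entries of $k$. After division by $m^{-n/2}V_n(C)^m$, the terms of the denominator therefore lie in a finite set of positive numbers independent of $m$. There are $\binom m{n+1}$ terms with $k\in\{0,1\}^m$, and $O(m^n)$ others. □

In view of Theorem 4.1(d), one might expect probability one to require flat pieces of the boundary. It does not.

**Theorem 4.4** *For every $n\ge2$ there is a strictly convex body $M\subseteq\mathbb R^n$ such that $p(M,\dots,M)=1$ for any number $m\ge2$ of copies.*

**Proof.** Choose a dense sequence $(a_k)$ in the unit sphere, any $n$ of whose members are linearly independent. For positive weights $w_k$ and $r\ge n$, let $M_r$ be the unit ball of the norm

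$$\|x\|_r=\sum_{k\le r}w_k|\langle a_k,x\rangle|.$$

For $0\le j\le n-1$, let $Z_{r,j}$ be the closed set of points orthogonal to at least $n-1-j$ of $a_1,\dots,a_r$.

If $x\in\operatorname{bd}M_r$ is orthogonal to exactly $l$ of these vectors, the subdifferential of $\|\cdot\|_r$ at $x$ has dimension $l$ and lies in the hyperplane $\langle\cdot,x\rangle=1$. The normal cone it generates has dimension $l+1$. So $Z_{r,j}\cap\operatorname{bd}M_r$ is the union of the $j$-faces of the polytope $M_r$, and

$$\Phi_j(M_r,Z_{r,j})=V_j(M_r).$$

Put $w_1=\dots=w_n=1$, and suppose that $w_1,\dots,w_s$ have been chosen. By linear independence, the hyperplane $a_{s+1}^\perp$ contains no $j$-face of $M_s$. Removing it from the relative interior of such a face leaves one or two pieces. The radial projection of each piece onto $\operatorname{bd}M_{s+1}$ is the relative interior of a $j$-face of $M_{s+1}$. Its normal cone is generated by the former subdifferential translated by $\pm w_{s+1}a_{s+1}$.

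As $w_{s+1}\downarrow0$, the volume of the new face tends to that of the piece, and its exterior angle tends to that of the old face. By (2) we can choose $0<w_{s+1}\le2^{-s}$ such that

$$\Phi_j(M_{s+1},Z_{r,j})\ge\Phi_j(M_s,Z_{r,j})-2^{-s}\qquad(n\le r\le s,\ 0\le j\le n-1).$$

The bodies $M_s$ converge to the unit ball $M$ of $\|x\|=\sum_kw_k|\langle a_k,x\rangle|$. Since $Z_{r,j}$ is closed, weak convergence gives

$$\Phi_j(M,Z_{r,j})\ge\limsup_s\Phi_j(M_s,Z_{r,j})\ge V_j(M_r)-2^{1-r}.$$

On $Z_{r,j}\cap\operatorname{bd}M$ the normal cone of $M$ has dimension at least $n-j$. By Lemma 2.2, the left-hand side is thus at most $V_j^\sharp(M)$. Letting $r\to\infty$ yields $V_j^\sharp(M)=V_j(M)$, and Corollary 4.3(i) applies.

Finally, if $x,y$ are linearly independent, some $a_k$ satisfies $\langle a_k,x\rangle>0>\langle a_k,y\rangle$. Then $\|x+y\|<\|x\|+\|y\|$, so $M$ is strictly convex. □

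## 5 A locally convex primal space

Let $X$ be a locally convex space and let $A:X\to\mathbb R^n$, $n\ge2$, be linear and continuous. Let $f$ be proper, convex and lower semicontinuous on $X$, and let $g\in\Gamma(n)$. We assume that $\operatorname{dom}f$ is bounded and that $A(\operatorname{dom}f)$ has interior points. Put $C=\operatorname{cl}A(\operatorname{dom}f)$ and $D=\operatorname{cl}\operatorname{dom}g$.

Only $g$ is now moved. The critical instances are

$$\inf_{x\in X}\{f(x)+g(\rho^{-1}(Ax+z))\},\qquad\rho\in O(n),\quad z\in\operatorname{bd}(\rho D-C).$$

We equip them with the measure $\mathcal H^{n-1}(dz)\,d\rho$, normalized to a probability. After a Euclidean change of variables, this is the model of Corollary 4.2(ii) for the bodies $C$ and $D$. As before, feasibility is regarded as part of $(RC_A)$.

For $x^*\in X^*$ consider the marginal function

$$h_{x^*}(b)=\inf\{f(x)-\langle x^*,x\rangle:Ax=b\}.$$

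It is convex and has domain $A(\operatorname{dom}f)$. It is bounded below, because $f$ has a continuous affine minorant and a bounded domain. Let

$$R=\{b\in A(\operatorname{dom}f):\partial h_{x^*}(b)\ne\emptyset\text{ for all }x^*\in X^*\}.$$

This set depends only on $f$ and $A$.

**Theorem 5.1** *Under the assumptions of this section, for almost every critical instance the set $C\cap(\rho D-z)$ is a singleton $\{b\}$. With $y=\rho^{-1}(b+z)$, almost surely $(RC_A)$ holds if and only if*

$$b\in R,\qquad\partial g(y)\ne\emptyset,\qquad\dim N_C(b)+\dim\partial g(y)=n+1.\tag{10}$$

*If $R$ is measurable for the completions of $\Phi_0(C,\cdot),\dots,\Phi_{n-1}(C,\cdot)$, then the probability of $(RC_A)$ is given by (9), with $K_1=C$, $K_2=D$, $g_2=g$ and with $v_j^\sharp(g_1)$ replaced by*

$$\Phi_j\big(C,\{b\in R:\dim N_C(b)=n-j\}\big)\big/V_j(B^n).$$

**Proof.** The functions $\delta_C$ and $\operatorname{cl}h_0$ belong to $\Gamma(n)$, and both domains have closure $C$. Discard the null sets on which Proposition 3.1 or Theorem 4.1(i) fails for one of the pairs $(\delta_C,g)$ and $(\operatorname{cl}h_0,g)$. Both $(RC_A)$ and (10) imply feasibility, so we may assume it.

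After subtracting $x^*$ from the objective, the optimal value is $h_{x^*}(b)+g(y)$. Moreover,

$$f^*(x^*-A^*y^*)=h_{x^*}^*(-y^*).$$

By Theorem 2.1 and the equality case of the Young–Fenchel inequality, $(RC_A)$ is equivalent to

$$0\in\partial h_{x^*}(b)+\rho\,\partial g(y)\quad\text{for all }x^*\in X^*.\tag{11}$$

Assume (11). Then $b\in R$ and $\partial g(y)\ne\emptyset$. For $x^*=A^*w$ we have $h_{x^*}=h_0-\langle w,\cdot\rangle$. Hence

$$\partial h_0(b)+\rho\,\partial g(y)=\mathbb R^n.$$

As $\partial h_0(b)$ is nonempty, it equals $\partial(\operatorname{cl}h_0)(b)$. The implication (b) ⇒ (e) of Theorem 4.1 for the pair $(\operatorname{cl}h_0,g)$ gives

$$N_C(b)+\rho N_D(y)=\mathbb R^n.\tag{12}$$

The implication (e) ⇒ (c) for the pair $(\delta_C,g)$ now gives (10).

Conversely, (10) implies (12) by (c) ⇒ (e) for $(\delta_C,g)$. The nonempty sets $\partial h_{x^*}(b)$ and $\partial g(y)$ are unchanged by adding $N_C(b)$ and $N_D(y)$, respectively. So the set in (11) is all of $\mathbb R^n$.

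By Proposition 3.2 and the proof of Corollary 4.2, the distribution of $(b,y)$ is proportional to

$$\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{\Phi_j(C,\cdot)}{V_j(B^n)}\otimes\frac{\Phi_{n-1-j}(D,\cdot)}{V_{n-1-j}(B^n)}.$$

For the $j$-th term, Lemma 2.2 gives $\dim N_C(b)\le n-j$ and $\dim\partial g(y)\le j+1$ almost everywhere. The last condition in (10) therefore requires equality in both. This proves the formula. □

**Remark 4.** The measurability assumption is automatic if $X$ is a separable reflexive Banach space. By weak compactness, $h_{x^*}(b)$ is then jointly lower semicontinuous in $(b,x^*)$. The pairs for which $h_{x^*}$ has a subgradient of norm at most $r$ at $b$ are described by

$$h_{x^*}(b)+f^*(x^*+A^*w)\le\langle w,b\rangle\quad\text{for some }|w|\le r,$$

so they form a closed set. Hence $R$ is coanalytic, and therefore universally measurable.

## 6 Conclusions

We have computed the probability of the closedness condition at a random critical instance, for convex functions on Euclidean spaces with bounded full-dimensional domains and for injective linear mappings. The measure of the regular instances is obtained from the total contact measure by replacing every intrinsic volume with the corresponding sharp volume. A polynomial version of this identity gives the distribution of the dimension of the set of linear perturbations admitting strong duality. For two convex bodies in dimension at least two, the probability is zero when both are smooth, and it can be one when both are strictly convex. The extension in Section 5 allows an infinite dimensional primal space. The method still requires a finite dimensional range, since it uses Haar measure on the orthogonal group.
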